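# Matching Rate Bounds for the Mixed Spectral CD-DY Method with Overshooting Line Searches

Claude

*Autonomous unpublished manuscript*

The mixed spectral CD-DY method of Liu, Du, and Wang is analyzed, without restarts, under strong Wolfe steps whose final slope is between $\tau$ and $2\tau$ times the absolute initial slope, where $0<\tau\le1/20$. The objective has curvature between $A$ and $(1+\eta)A$, where $0\le\eta\le1$ and the positive definite matrix $A$ has condition number at most $\kappa$. In every dimension the method converges globally and linearly, and the number of iterations per digit of accuracy is at most of order
$$\sqrt\kappa+(\tau+\eta)\kappa+\sqrt{\kappa\eta/\tau}+\eta/\tau .$$
Explicit examples in at most three variables attain this order for all $\kappa\ge2$ and all such $\eta,\tau$. They need either a prescribed first direction or a change of the objective in an arbitrarily small ball around the starting point. The two bounds determine the worst-case asymptotic cost up to an absolute constant. For the best choice of $\tau$, this cost has order $\sqrt\kappa+\eta\kappa$.

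## 1. Introduction

This paper determines how far the convergence theorem of Liu, Du, and Wang [1] can be strengthened when the line search goes slightly past the minimizer on each line.

The problem is
$$\min_{x\in R^n}f(x),\tag{1.1}$$
where $f$ has a continuous gradient $g$. With $g_k=g(x_k)$, the method of [1] is
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-\theta_{k+1}g_{k+1}+\beta_{k+1}d_k.\tag{1.2}$$
Define the *overshoot* of the $k$th step by $s_k=g_{k+1}^Td_k/(-g_k^Td_k)$. The Wolfe conditions are $s_k\ge-\sigma$ and
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k.\tag{1.3}$$
The strong Wolfe conditions also require $s_k\le\sigma$. For Wolfe steps, the parameters of [1] can be written as
$$\theta_{k+1}=1+s_k,\qquad \beta_{k+1}=\frac{\|g_{k+1}\|^2}{-g_k^Td_k\,\max\{1,1+s_k\}}.\tag{1.4}$$
Thus $\beta_{k+1}$ is the CD parameter [2] if $s_k\le0$ and the DY parameter [3] if $s_k>0$. The spectral factor goes back to the modified FR method [4]. It is proved in [1] that $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. No rate is given.

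Rates have been studied for other conjugate gradient methods. Crowder and Wolfe [5] and Powell [6] showed that a nonstandard first direction can reduce finite termination on a quadratic to linear convergence. Powell [7] observed that, after a bad direction, the FR method can be arbitrarily slow even on $\|x\|^2$. This applies to (1.2), which is the FR method when the line search is exact. Lenard [8] obtained linear convergence of a conjugate gradient method under restricted line search errors. Nemirovsky and Yudin [9] and Das Gupta et al. [10] gave strongly convex examples on which classical conjugate gradient methods do no better than steepest descent. Karimi and Vavasis [11] reach the order $\sqrt\kappa$ by switching to accelerated gradient steps.

We keep the formulas of [1] unchanged. Their particular combination of $\theta_k$ and $\beta_k$ damps the old direction after an overshoot. This damping removes the disturbances caused by a nonquadratic objective, but it also removes useful momentum. We show that the balance is described by
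$$T=D+\sqrt{\kappa D}+\tau\kappa D,\qquad D=1+\eta/\tau,\tag{1.5}$$
where $\tau\le s_k\le2\tau\le1/10$, and $\kappa$ and $\eta\le1$ bound the conditioning and the relative variation of the curvature. This $T$ has the order displayed in the abstract.

The upper bound is global and independent of $n$. The lower bound, like those in [5–7], uses a direction inherited from outside the class under study. We know of no earlier matching bounds for an unrestarted conjugate gradient method in terms of conditioning, departure from a quadratic, and line search error together.

Section 2 contains the algorithm and the lemmas. Section 3 proves the upper bound, and Section 4 constructs the examples.

## 2. Algorithm and Lemmas

The following assumption measures how far the objective is from a quadratic.

**Assumption 2.1.** Let $\kappa\ge2$ and $0\le\eta\le1$. The function $f$ is differentiable, and there are $\mu>0$ and a symmetric matrix $A$ with $\mu I\preceq A\preceq\kappa\mu I$ such that $f(x)-\frac12x^TAx$ and $\frac{1+\eta}2x^TAx-f(x)$ are convex.

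We denote this class by $\mathcal F(\kappa,\eta)$. For $C^2$ functions the condition is $A\preceq\nabla^2f\preceq(1+\eta)A$. For all $x,r\in R^n$ it gives
$$\tfrac12r^TAr\le f(x+r)-f(x)-g(x)^Tr\le\tfrac{1+\eta}2r^TAr,\tag{2.1}$$
$$g(x+r)-g(x)=Hr\quad\text{for some symmetric }H\text{ with }A\preceq H\preceq(1+\eta)A.\tag{2.2}$$
To obtain (2.2), mollify $f$, average the Hessian along the segment, and take a convergent subsequence.

**Algorithm 2.2.**

*Step 1.* Choose $0<\tau\le1/20$, $0<\delta\le1/7$, a point $x_1$, and a direction $d_1$ with $g_1^Td_1<0$. Set $k=1$.

*Step 2.* Find $\alpha_k>0$ satisfying (1.3) and $\tau\le s_k\le2\tau$.

*Step 3.* Compute $x_{k+1}$ and $d_{k+1}$ from (1.2) and (1.4). Increase $k$ by one and return to Step 2.

We call $d_1=-g_1$ the *standard start*. With this start, the algorithm is that of [1] with particular strong Wolfe steps. The values $\delta=0.01$ and $\sigma=0.1$ used in [1] admit every $\tau\le1/20$. Since $s_k>0$, no gradient $g_k$ vanishes.

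Whenever $f$ is strongly convex, we translate it so that its minimizer is $0$ and $f(0)=0$. We write
$$f_k=f(x_k),\quad \ell_k=\ln\frac{f_k}{f_{k+1}},\quad \Lambda=\ln\frac{f_1}{f_{N+1}},\quad \varepsilon=\eta+\tau=\tau D,$$
$$p_k=\frac{d_k}{-g_k^Td_k},\qquad\lambda_k=-\alpha_kg_k^Td_k,\qquad q_k=\frac1{1+s_k+s_k^2}.$$
When discussing a single step, we omit the index $k$ and write $+$ for $k+1$. Thus
$$x_+=x+\lambda p,\quad g^Tp=-1,\quad g_+^Tp=s,\quad \tau/2\le1-q\le2\tau.$$
The letters $c,C$ and the symbol $O(\cdot)$ always refer to absolute constants.

The first lemma exhibits the damping. Its second identity is a damped form of the recursion of Dai and Yuan [3].

**Lemma 2.3.** *Every direction generated by Algorithm 2.2 is a descent direction, and*
$$p_+=qp-(1+qs)\frac{g_+}{\|g_+\|^2},\qquad \|p_+\|^2=q^2\|p\|^2+\frac{1-q^2s^2}{\|g_+\|^2}.\tag{2.3}$$

*Proof.* Suppose that $g^Td<0$. By (1.4), $d_+=-(1+s)g_++\|g_+\|^2p/(1+s)$. Hence
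$$-g_+^Td_+=\frac{\|g_+\|^2}{q(1+s)}>0.$$
Dividing $d_+$ by this number and using $q(1+s)^2=1+qs$ gives the first identity. Squaring it gives the second. □

The next lemma shows that the decrease condition in Step 2 is automatic.

**Lemma 2.4.** *Suppose that Assumption 2.1 holds, and put $\gamma=2/(1+\eta)$ and $b=14\varepsilon$. Every step with $\tau\le s\le2\tau$ satisfies*
$$\frac1{1+\eta}\le\lambda p^TAp\le1+s,\qquad\lambda\le7(f-f_+),\tag{2.4}$$
*and therefore (1.3). Moreover, for all $k$,*
$$x_k^Tg_k\ge\gamma f_k,\qquad\lambda_k\le(1+b)\gamma(f_k-f_{k+1}).\tag{2.5}$$

*Proof.* By (2.2), $\lambda p^THp=1+s$, which gives the first part of (2.4). Applying (2.1) at $x_+$, we get
$$f-f_+\ge-\lambda s+\tfrac12\lambda^2p^TAp\ge\lambda\frac{1-8\tau}{2(1+\eta)}.$$
This gives both bounds on $\lambda$, since $(1+\eta)^2/(1-8\tau)\le1+14\varepsilon$. Finally, $x^Tg\ge x^TAx\ge\gamma f$ by (2.2) and (2.1). □

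The overshoot increases continuously from $-1$ to $\infty$ with the step-size, so Step 2 can always be carried out under Assumption 2.1. One trial gradient determines $p^TAp$ within a factor of two. Bisection then finds an admissible step with $O(\ln(1/\tau))$ gradient evaluations.

We use two potentials. The first controls the length of $p_k$.

**Lemma 2.5.** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Suppose that a run of Algorithm 2.2 satisfies (2.5) for some $\gamma\in[1,2]$ and $b\ge0$. Put*
$$W_k=\mu\gamma f_k\|p_k\|^2,\qquad X_k=\max\{1,\,1+W_k+\mu x_k^Tp_k\},\qquad v_k=\frac{\mu f_k}{\|g_k\|^2}.$$
*Then $W_k\le2X_k$, the standard start gives $X_1=1$, and*
$$\ln\frac{X_{k+1}}{X_k}\le2b\min\{\ell_k,1\}-\frac\tau2\Big(1-\frac1{X_k}\Big),\tag{2.6}$$
$$N\le\frac2\tau\ln X_1+\Big(\frac{4b}\tau+2(1+b)\frac L\mu\Big)\Lambda,\tag{2.7}$$
$$\sum_{k=1}^N\frac{v_{k+1}}{X_{k+1}}\le6\big[(1+2b)\Lambda+5\tau N+\ln(3X_1)\big].\tag{2.8}$$

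*Proof.* Since $\mu\|x\|^2\le2f$, we have $|\mu x^Tp|\le\sqrt{2W}\le1+W/2$, and so $W\le2X$. For the standard start, $W_1+\mu x_1^Tp_1=\mu(\gamma f_1-x_1^Tg_1)/\|g_1\|^2\le0$.

From (2.3) and (2.5),
$$\gamma f_+\|p_+\|^2+x_+^Tp_+\le q\big(\gamma f_+\|p\|^2+x_+^Tp\big)\le q\big(\gamma f\|p\|^2+x^Tp+b\gamma(f-f_+)\|p\|^2\big).$$
As $1-f_+/f\le\min\{\ell,1\}$, we obtain $X_+\le1+q(X-1)+2bX\min\{\ell,1\}$. This implies (2.6). Summing (2.6) gives
$$\sum_{k=1}^N\Big(1-\frac1{X_k}\Big)\le\frac2\tau(\ln X_1+2b\Lambda).\tag{2.9}$$
We also have $1\le(g_+-g)^Tp\le L\lambda\|p\|^2\le2(1+b)(L/\mu)X\ell$. Inserting this bound for $1/X$ in (2.9) proves (2.7).

Finally, (2.3) gives $1+W_+\ge q^2e^{-\ell}(1+W)+v_+/2$. Using $1-t\le-\ln t$, we get
$$\frac{v_+}{6X_+}\le\frac{v_+}{2(1+W_+)}\le\ell+5\tau+\ln\frac{1+W_+}{1+W}.$$
Summing, and using $1+W_{N+1}\le3X_{N+1}\le3X_1e^{2b\Lambda}$, proves (2.8). □

Inequality (2.7) cannot give an order below $\kappa$. To do better, we use a second potential that emphasizes the eigenvalues of $A$ above $\kappa\mu/D$.

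For the rest of this section, let Assumption 2.1 hold, and multiply $f$ by a constant so that $\kappa\mu=D$. After rescaling the step-sizes, this changes neither the iterates nor $W_k,X_k,v_k$. Let
$$E(x)=\min_z\{f(z)+\tfrac12\|x-z\|^2\}$$
be the Moreau envelope [12]. It is continuously differentiable, and $y=y(x)=\nabla E(x)$ satisfies $y=g(x-y)$ and $E(x)=f(x-y)+\frac12\|y\|^2$. Put
$$G(x)=2(f(x)-E(x)),\qquad B=A(I+A)^{-1},\qquad\|r\|_B^2=r^TBr.$$

We need three facts about these quantities. By (2.2), $g=(I+H)y$. Together with (2.1) at $x-y$, this shows that both $G$ and $g^Ty$ lie between $y^T(I+A)y$ and $(1+\eta)y^T(I+A)y$. Consequently $G>0$ when $g\ne0$, and
$$0\le g^Ty\le\|g\|^2,\qquad g^Ty=(1+O(\eta))G,\qquad\|y\|^2\le G\le2\min\{f,\|g\|^2\}.\tag{2.10}$$
Next, $Bg-g+y=-(I+A)^{-1}(H-A)y$. Since $0\preceq H-A\preceq\eta A$ and $A(I+A)^{-2}\preceq B$, the Cauchy–Schwarz inequality gives
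$$|r^T(Bg-g+y)|\le\eta\|r\|_B\sqrt G.\tag{2.11}$$
Finally, (2.2) applied to the two proximal points gives $y(x+r)-y(x)=H(I+H)^{-1}r$ for another such $H$. Matrix inversion reverses order, so $B\preceq H(I+H)^{-1}\preceq(1+\eta)B$. Therefore
$$\|r\|_B^2\le r^T(y(x+r)-y(x))\le(1+\eta)\|r\|_B^2.\tag{2.12}$$

Now define
$$h(x,p)=\tfrac12+y(x)^Tp,\qquad \mathcal Z(x,p)=\big(h(x,p)^2+G(x)\|p\|_B^2\big)^{1/2},$$
$$Z_k=\max\{2,\mathcal Z(x_k,p_k)\},\qquad\psi_k=h(x_k,p_k)/Z_k\in[-1,1].$$
The following lemma says that, apart from the damping, $Z_k$ is almost conserved.

**Lemma 2.6.** *For a step of Algorithm 2.2, put*
$$u=\lambda\|p\|_B^2,\qquad w=\frac{(1+s)G_+}{\|g_+\|^2},\qquad m=\frac{u+w}Z,\qquad\Delta=\tau+\varepsilon m.$$
*Then $u\le2$, $w\le3$, and*
$$|G_+-G|\le C\lambda Z,\qquad \frac{Z_+}Z=1+O(\Delta),\qquad\psi_+-\psi=\frac{u-w}Z+O(\Delta),\tag{2.13}$$
$$\ln(Z_+/Z)\le-\tau/2+C\varepsilon m.\tag{2.14}$$
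*The standard start gives $Z_1=2$.*

*Proof.* Since $A/(2D)\preceq B\preceq A$, (2.4) gives $1/(4D)\le u\le2$. The bound on $w$ follows from (2.10). Write $h=h(x,p)$. We split the step into three moves.

First replace $x$ by $x_+$, and let $h'=h(x_+,p)$. By (2.12) and its integral along the step,
$$h'=h+u+O(\eta u),\qquad2(E_+-E)=2\lambda y^Tp+\lambda u+O(\eta\lambda).$$
By (2.1) and (2.4), $2(f_+-f)=-\lambda+O(\varepsilon\lambda)$. Hence
$$G_+-G=-\lambda(2h+u)+O(\varepsilon\lambda),$$
which proves the first part of (2.13). Since $h'^2-h^2=u(2h+u)+O(\eta uZ)$, the main terms cancel:
$$\mathcal Z(x_+,p)^2=\mathcal Z(x,p)^2+O(\varepsilon uZ).\tag{2.15}$$

Next replace $p$ by $\tilde p=p-\nu g_+$, where $\nu=(1+s)/\|g_+\|^2$. Let $h''=h(x_+,\tilde p)$. By (2.10), $h''=h'-w+O(\eta w)$. We also have
$$(p+\tilde p)^T(y_+-g_+)=h'+h''-s,\qquad\|p+\tilde p\|_B\sqrt{G_+}\le2\mathcal Z(x_+,p)+2\le CZ.$$
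Therefore (2.11) gives
$$G_+\big(\|\tilde p\|_B^2-\|p\|_B^2\big)=-w(p+\tilde p)^TBg_+=w(h'+h'')+O(\varepsilon wZ).$$
Since $h''^2-h'^2=-w(h'+h'')+O(\eta wZ)$, the main terms cancel again. Put $\tilde Z=\max\{2,\mathcal Z(x_+,\tilde p)\}$. With (2.15), we obtain $|\tilde Z^2-Z^2|\le C\varepsilon mZ^2$, and so
$$|\tilde Z-Z|\le C\varepsilon mZ.\tag{2.16}$$

Finally, (2.3) says that $p_+=q\tilde p+(1-q)p^0$, where $p^0=-g_+/\|g_+\|^2$. By (2.10), $|h(x_+,p^0)|\le1/2$ and $\mathcal Z(x_+,p^0)\le2$. The same estimate at $x_1$ gives $Z_1=2$ for the standard start. As $\mathcal Z(x_+,\cdot)$ is the norm of an affine map,
$$|Z_+-q\tilde Z|\le2(1-q),\qquad h(x_+,p_+)=qh''+O(\tau)=h+u-w+O(\Delta Z).$$
These relations and (2.16) prove the rest of (2.13). They also prove (2.14), because
$$2(1-q)\le4\tau\le16\tau Du\le16\varepsilon mZ.\qquad\square$$

By (2.14), the long-run average of $m_k$ is at least of order $1/D$. The next lemma converts this into progress of the method.

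**Lemma 2.7.** *There is an absolute constant $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, then for every $\rho\ge1$ and every finite interval $J$ of indices with first element $i$,*
$$|J|\le\frac C\tau\ln\frac{Z_i}2+CD+C\sum_{k\in J}\Big(D\rho\,\ell_k+\frac\kappa\rho v_{k+1}\Big).\tag{2.17}$$

*Proof.* Define
$$\Gamma_k=\frac{\rho G(x_k)}{f_kZ_k},\qquad\chi_k=\frac{\Gamma_k}{1+\Gamma_k},\qquad\Psi_k=(1-2\chi_k)\psi_k\in[-1,1].$$
Since $m\le3$, we have $1/2\le Z_+/Z\le2$ if $\varepsilon_0$ is small. By (2.4), $\lambda/f\le7\ell$.

By (2.13), replacing $G$ with $G_+$ changes $\Gamma$ by at most $C\rho\ell$. Then replacing $fZ$ with $f_+Z_+$ changes $\ln\Gamma$ by at most $\ell+C\Delta$. The function $\chi$ is 1-Lipschitz both in $\Gamma$ and in $\ln\Gamma$, so
$$|\chi_+-\chi|\le C(\rho\ell+\Delta).\tag{2.18}$$

We estimate the three terms in the identity
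$$m=(1-2\chi)\frac{u-w}Z+\frac{2\chi u}Z+\frac{2(1-\chi)w}Z.$$
By (2.13) and (2.18), the first term is $\Psi_+-\Psi+O(\rho\ell+\Delta)$. For the second, $\chi\le\Gamma$ gives
$$\frac{\chi u}Z\le\frac{\rho\lambda}f\cdot\frac{G\|p\|_B^2}{Z^2}\le7\rho\ell.$$
For the third, $1-\chi_+\le1/\Gamma_+$ gives
$$\frac{(1-\chi)w}Z\le\frac w{Z\Gamma_+}+C|\chi_+-\chi|\le\frac{Cv_+}{\mu\rho}+C(\rho\ell+\Delta).$$
For small $\varepsilon_0$, the term $\varepsilon m$ in $\Delta$ can be absorbed on the left. Summation then yields
$$\sum_{k\in J}m_k\le4+C\tau|J|+C\sum_{k\in J}\Big(\rho\ell_k+\frac{v_{k+1}}{\mu\rho}\Big).$$

On the other hand, (2.14) and $Z_k\ge2$ give
$$\frac\tau2|J|\le\ln\frac{Z_i}2+C\varepsilon\sum_{k\in J}m_k.$$
Combine these two inequalities and absorb $C\varepsilon\tau|J|$, decreasing $\varepsilon_0$ if necessary. Since $\varepsilon/\tau=D$ and $D/\mu=\kappa$, we obtain (2.17). □

## 3. Global Convergence Rate

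We now combine the two potentials.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and let $T$ be given by (1.5). Every run of Algorithm 2.2 satisfies*
$$f(x_{N+1})-\min f\le\big(f(x_1)-\min f\big)\exp\Big(1-\frac{N-N_0}{CT}\Big)\qquad(N\ge1).\tag{3.1}$$
*Here $C$ is an absolute constant and $N_0$ does not depend on $N$. For the standard start, $N_0=0$.*

*Proof.* We must show that $N\le N_0+CT(1+\Lambda)$. Lemma 2.5 applies with $b=14\varepsilon$ and $L=2\kappa\mu$. If $\varepsilon>\varepsilon_0$ or $D>\kappa$, then $\kappa\le CT$, and (2.7) gives the conclusion. We may therefore assume that $\varepsilon\le\varepsilon_0$ and $D\le\kappa$. Scale $f$ so that $\mu=D/\kappa$.

Divide $\{1,\dots,N\}$ into blocks according to the value of $\lfloor b\ln(f_1/f_k)\rfloor$. Besides the first block, there are at most $b\Lambda$ nonempty blocks. In each block, let $J$ run from the first index $i$ with $X_i\le2$ to the end of the block. If there is no such index, let $J$ be empty.

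Every index outside these intervals has $X_k>2$. By (2.9), the number of such indices is at most
$$\frac4\tau\ln X_1+CD\Lambda.\tag{3.2}$$
For $k\in J$, (2.6) gives $X_{k+1}\le2e^{2+2b}\le C$. Hence (2.8) implies
$$\sum_J\sum_{k\in J}v_{k+1}\le C(1+\Lambda+\tau N+\ln X_1).\tag{3.3}$$

At the first index of a nonempty $J$ we have $W_i\le4$. By (2.10),
$$\mathcal Z(x_i,p_i)\le\tfrac12+2\sqrt{f_i}\,\|p_i\|\le\tfrac12+4/\sqrt\mu,$$
so $\ln(Z_i/2)\le C\sqrt{\kappa/D}$. Over all blocks except the first, the first terms on the right of (2.17) therefore add up to at most
$$C\tau^{-1}b\Lambda\sqrt{\kappa/D}\le C\sqrt{\kappa D}\,\Lambda.\tag{3.4}$$
For the first block, this term is bounded independently of $N$. It vanishes for the standard start, because then $i=1$ and $Z_1=2$.

Sum (2.17) over the intervals $J$ and use (3.2)–(3.4). For every $\rho\ge1$,
$$N\le N_1+C_1\Big[\big(D+\sqrt{\kappa D}+D\rho\big)(1+\Lambda)+\frac\kappa\rho(1+\Lambda+\tau N)\Big].$$
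Here $C_1$ is absolute, and $N_1$ is independent of $N$ and is zero for the standard start. Take $\rho=\sqrt{\kappa/D}+2C_1\tau\kappa$. Then the term containing $\tau N$ is at most $N/2$, while $D\rho+\kappa/\rho\le CT$. The conclusion follows with $N_0=2N_1$. □

The first potential also covers functions that are far from quadratic, provided that admissible steps exist.

**Theorem 3.2.** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient. If Algorithm 2.2 performs $N$ steps from the standard start, then*
$$f(x_{N+1})-\min f\le\big(f(x_1)-\min f\big)\exp\Big(-\frac{\delta N}{2L/\mu+4/\tau}\Big).$$

*Proof.* Convexity and (1.3) give (2.5) with $\gamma=1$ and $1+b=1/\delta$. Apply (2.7). □

## 4. Worst-Case Examples

This section shows that every term of $T$ is needed. The examples move slowly along a valley while circling it on a shrinking regular polygon. They are related to Powell's spiral [7]. The idea of sustaining a motion along roots of unity by a nonquadratic function is taken from the heavy-ball cycles of Goujaud, Taylor, and Dieuleveut [13]. Here the motion must also reproduce the adaptive parameters (1.4) and the prescribed overshoot.

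**Theorem 4.1.** *Let $\kappa\ge2$, $0\le\eta\le1$, and $0<\tau\le1/20$.*

(i) *There are $f\in\mathcal F(\kappa,\eta)$ in at most three variables and a run of Algorithm 2.2, with a suitable $d_1$, such that $\min f=0$ and*
$$s_k=\tau,\qquad f_{k+1}=R^2f_k\quad(k\ge1),\qquad0<\ln(1/R)\le C/T.\tag{4.1}$$

(ii) *The same iterates, function values, and overshoots arise from the standard start after adding to $f$ a smooth function supported in an arbitrarily small ball around $x_1$.*

*Proof.* Put $q=1/(1+\tau+\tau^2)$, $t=1+q\tau$, and
$$M=\max\big\{2,\lfloor\sqrt{\eta/(5\tau)}\rfloor\big\},\qquad\phi=2\pi/M,\qquad\zeta=e^{\mathrm i\phi}.$$
Then $D/21\le M^2\le1/(5\tau)$ and $8/M^2\le1-\cos\phi\le\phi^2/2$.

*The contraction factor.* The equation
$$(\kappa-1)(1-R)(1-qR)=R(1+q)(1-\cos\phi)\tag{4.2}$$
has a root $R_0\in(0,1)$, and
$$(1-R_0)(1-qR_0)\le2R_0\phi^2/\kappa.$$
In particular $(1-R_0)^2\le\pi^2R_0$, so $R_0\ge1/12$. Also $1-qR_0\ge\max\{1-R_0,\tau/2\}$.

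The polynomial
$$Q(R)=R^2-(1+\tau^2)R\cos\phi-\tau/q$$
has exactly one positive root $R_1$, and $R_1\ge\cos\phi$. Since $Q(1)\ge8/M^2-2\tau>0$, we have $R_1<1$.

Let $R=\max\{R_0,R_1\}$. The preceding estimates give
$$\ln\frac1R\le12(1-R)\le C\min\Big\{\frac1D,\frac1{\sqrt{\kappa D}},\frac1{\tau\kappa D}\Big\}\le\frac{3C}T.$$

*The objective.* Put $U_0=(1-R)(1-qR)$ and $U+\mathrm iV=(1-R\zeta)(1-qR\bar\zeta)$, so that
$$U=U_0+R(1+q)(1-\cos\phi),\qquad V=-R(1-q)\sin\phi.$$
For real $\xi$ and complex $z$, define
$$f(\xi,z)=\frac{U_0}2\xi^2+\frac U2|z|^2+\frac VM|z|^2\sin(M\arg z).\tag{4.3}$$
If $R=R_1$, delete the variable $\xi$ throughout. Otherwise $R=R_0$, and (4.2) gives $U/U_0=\kappa$.

If $M=2$, then $V=0$. If $M\ge3$, write the last term of (4.3) as $|z|^2\omega(\arg z)$. For $z\ne0$, its Hessian in the polar frame is
$$\begin{pmatrix}2\omega&\omega'\\ \omega'&2\omega+\omega''\end{pmatrix}.$$
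Since now $M^2\le\eta/(5\tau)$, the norm of this matrix is at most
$$2M|V|\le4\pi R\tau\le\frac{8\eta R}{3M^2}\le\frac\eta3U.$$

Take $A=(1-\eta/3)\operatorname{diag}(U_0,U,U)$. Because $1+\eta/3\le(1+\eta)(1-\eta/3)$, we have $A\preceq\nabla^2f\preceq(1+\eta)A$ wherever $z\ne0$. The function $f$ is $C^1$, and the set $z=0$ has codimension two. Both convexity conditions therefore extend to the whole space by continuity. Thus $f\in\mathcal F(\kappa,\eta)$.

On the rays where $\arg z$ is a multiple of $\phi$,
$$g(\xi,z)=\big(U_0\xi,\,(U+\mathrm iV)z\big).\tag{4.4}$$

*The run.* Direct calculation gives
$$1-\operatorname{Re}\frac t{1-qR\bar\zeta}=\frac{q^2Q(R)}{|1-qR\bar\zeta|^2}\ge0,$$
while $t/(1-qR)>1$. Hence there is $a\in[0,1)$ such that
$$\frac{at}{1-qR}+(1-a)\operatorname{Re}\frac t{1-qR\bar\zeta}=1,\tag{4.5}$$
and $a=0$ if $R=R_1$. Set $c_0=\sqrt a/U_0$ and $c_1=\sqrt{1-a}/|U+\mathrm iV|$. Define
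$$x_k=R^k(c_0,\,c_1\zeta^k),\qquad p_k=-tR^{-k}\big((1-R)c_0,\,(1-R\zeta)c_1\zeta^k\big).$$
By (4.4) and (4.5), $\|g_k\|=R^k$ and $g_k^Tp_k=-1$. Comparing components gives
$$x_{k+1}=x_k+\frac{R^{2k}}tp_k,\qquad p_{k+1}=qp_k-t\frac{g_{k+1}}{\|g_{k+1}\|^2}.\tag{4.6}$$
The inner product of the second equation with $g_{k+1}$ gives $g_{k+1}^Tp_k=(t-1)/q=\tau$. Thus (4.6) is the recursion (2.3) with $s_k=\tau$. Condition (1.3) holds by Lemma 2.4, so this is a run of Algorithm 2.2 with $d_1=p_1$. By (4.3), $f_{k+1}=R^2f_k$. This proves (i).

*The standard start.* Let $\varphi$ be smooth, equal to one near $x_1$, and supported in a small ball around $x_1$ that excludes the origin and all later iterates. Put
$$\tilde f(x)=f(x)-\varphi(x)\Big(g_1+\frac{p_1}{\|p_1\|^2}\Big)^T(x-x_1).$$
Then $\tilde f(x_1)=f(x_1)$ and $\nabla\tilde f(x_1)=-p_1/\|p_1\|^2$. The standard start for $\tilde f$ therefore has normalized direction $p_1$. The values and slopes tested in Step 2 are unchanged, which proves (ii). □

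The function $\tilde f$ satisfies the assumptions of [1], but it need not be convex near $x_1$. We do not prove the lower bound for runs that both use the standard start and satisfy Assumption 2.1 on the whole space.

The two bounds do match for the following quantity. Consider all functions with Lipschitz gradient and bounded level sets, in all dimensions. Consider all runs of Algorithm 2.2 from the standard start that converge to a stationary point $x^*$ near which the function coincides with a member of $\mathcal F(\kappa,\eta)$. Let $\mathcal N(\kappa,\eta,\tau)$ be the supremum over these runs of the asymptotic cost
$$\limsup_{k\to\infty}\frac{k}{-\ln\big(f(x_k)-f(x^*)\big)}.$$

**Corollary 4.2.** *For all $\kappa\ge2$, $0\le\eta\le1$, and $0<\tau\le1/20$,*
$$cT\le\mathcal N(\kappa,\eta,\tau)\le CT.$$
*Consequently,*
$$c(\sqrt\kappa+\eta\kappa)\le\inf_{0<\tau\le1/20}\mathcal N(\kappa,\eta,\tau)\le C(\sqrt\kappa+\eta\kappa).$$

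*Proof.* A tail of each such run is a run on a member of $\mathcal F(\kappa,\eta)$, so Theorem 3.1 gives the upper bound. Theorem 4.1(ii) gives the lower bound. We always have $T\ge\sqrt\kappa+\eta\kappa$. For $\tau=(\eta+\kappa^{-1/2})/40$ we have $D\le41$, and so $T\le C(\sqrt\kappa+\eta\kappa)$. □

**Table 1:** Order of the worst-case asymptotic cost.

| Overshoot | Order of $\mathcal N(\kappa,\eta,\tau)$ |
|---|---|
| $\tau\ge\eta$ | $\sqrt\kappa+\tau\kappa$ |
| $\eta/\kappa\le\tau\le\eta$ | $\sqrt{\kappa\eta/\tau}+\eta\kappa$ |
| $\tau\le\eta/\kappa$ | $\eta/\tau$ |

Table 1 shows that $\mathcal N$ has the accelerated order $\sqrt\kappa$ exactly when $\eta=O(\tau)$ and $\tau=O(\kappa^{-1/2})$. For fixed $\eta>0$, the cost tends to infinity as the line search becomes exact. For $\eta=1$, no choice of $\tau$ improves on the order $\kappa$ of steepest descent.

Finally, suppose that $f$ is $C^2$ near $x^*$, with a positive definite Hessian at $x^*$ of condition number at most $\kappa$. Cutting off the second-order Taylor remainder in a small ball shows that $f$ coincides near $x^*$ with a member of $\mathcal F(\kappa,\tau)$. The examples with $\eta=0$ are of this kind. At such minimizers, the worst-case asymptotic cost of Algorithm 2.2 therefore has order $\sqrt\kappa+\tau\kappa$.
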